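# Losing Pure Equilibria to Random Link Failures in Resource Allocation Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for teams with denied communication are usually stated for pure Nash equilibria, which need not exist. We ask how likely they are to exist when each directed link survives independently with probability $p$. We study single-select set cover games with marginal contribution utilities, in which $n$ agents share $m$ resources of distinct values and each has a less valuable private fallback. Our main result is that for $m\ge n$ and $(24+\varepsilon)\ln\ln n/\ln n\le p\le 1-1/n$, with high probability there is no pure equilibrium. For fixed $p\in(0,1)$, the probability of an equilibrium is exponentially small, although the expected number of equilibria is exponentially large. In graph-theoretic terms, almost no digraph has a Grundy function. We also find the limiting probability of an equilibrium when $m\ge n$ and $p=1-c/n$. Finally, for fixed $p$, we show that equilibria exist up to $m=n^{\theta_n+o(1)}$ shared resources, where $\theta_n$ is explicit and oscillates with $n$.

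## I. Introduction

Teams of autonomous vehicles must often divide tasks over a network that they do not control. Terrain, damaged equipment and jamming decide who hears whom, and a link may work in only one direction. A planner who knows only the failure rate needs to know what behavior a typical network will produce.

Resource allocation games model this situation. Each agent selects a task using the choices that it can observe, and the team is judged by its worst pure Nash equilibrium through the *Price of Anarchy* (PoA). Singh and Brown [2] compute the PoA for arbitrary networks, restricting attention to games that have a pure equilibrium. Collins, Hill and Brown [1] study single-select set cover games and characterize the *high-information* networks, which support an equilibrium with no duplicated effort. They give a three-agent network with no equilibrium, and leave existence on the remaining *low-information* networks open.

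One related line of work concerns random games. Daskalakis, Dimakis and Mossel [3] find phase transitions for pure equilibria when payoff tables are random and the network is undirected. Pei, Cao and Zhang [4] show that a small local configuration rules out equilibria in heterogeneous games on random networks.

A second line concerns kernels and Grundy functions of digraphs [5]. Deciding whether either exists is NP-complete [6]. The closest results to ours are those of Fernandez de la Vega [7] and Tomescu [8], who proved that almost all digraphs have a kernel. Tomescu also placed the typical number of kernels between $n^{0.913+o(1)}$ and $n^{1+o(1)}$. Martin [9] studies Grundy values on random trees by repeatedly removing the positions of value zero.

In our setting, the kernel theorems give an equilibrium when there is one shared resource. It is tempting to iterate them: assign the best resource, delete its users, and repeat on the remaining network. We show that this fails however the successive choices are made. To our knowledge, the existence of Grundy functions in dense random digraphs has not been settled before. Our contributions are as follows:

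1. For $m\ge n$, we prove that equilibria disappear throughout the range of $p$ given in the abstract (Theorem III.2).
2. We develop a counting bound that remains useful when the expected number of equilibria is exponentially large (Lemma IV.1).
3. For $m\ge n$, we find the limiting probability of an equilibrium when each agent loses a bounded expected number of links (Theorem V.1).
4. For fixed $p$, we determine the largest number of shared resources that admits an equilibrium. The estimate is accurate to a factor $n^{o(1)}$ for all $n$, and to a factor $1+o(1)$ for almost all $n$ (Theorem V.2).

## II. Model

We work in the model of [1]. The agents are $N=\{1,\dots,n\}$. Each selects one resource: either one of $m$ *shared* resources, with values $v_1>\dots>v_m$, or its own *fallback*, whose value lies in $(0,v_m)$. The communication network is a digraph $D$, with an arc $i\to j$ when $i$ *hears* $j\ne i$. Arcs therefore point against the flow of information. The marginal contribution utility is

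$$
U_i(a)=\begin{cases}v_{a_i}&\text{if } a_j\neq a_i \text{ for every } j \text{ that } i \text{ hears},\\ 0&\text{otherwise.}\end{cases}
$$

These games satisfy both standing assumptions of [1]: some profile uses no resource twice, and each agent's resources have distinct values.

An *equilibrium* always means a pure Nash equilibrium. It is *informed* if no resource is used twice. When $m\ge n$, a fallback is never a best response, so the fallbacks may be deleted. We call this case the *symmetric game*.

Each of the $n(n-1)$ arcs of $D$ is present independently with probability $p=p(n)$. We write

$$
q=1-p,\qquad L=\ln(1/q),\qquad k_*=\frac{\ln n}{L},\qquad I(y)=e^y-1-y .
$$

An event holds *with high probability* (w.h.p.) if its probability tends to 1 as $n\to\infty$. All proofs are collected in the appendix.

## III. Equilibria on a Random Network

We first describe equilibria in terms of the network alone. A set of agents is *independent* if none of its members hears another.

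**Definition 1 (Kernel Sequence).** A *kernel* of a nonempty set $S\subseteq N$ is an independent set $K\subseteq S$ such that every agent of $S\setminus K$ hears a member of $K$. A *kernel sequence* is a list $(K_1,\dots,K_t)$ in which each $K_j$ is a kernel of $N\setminus(K_1\cup\dots\cup K_{j-1})$. It is *complete* if it covers $N$.

The *depth* $m^*(D)$ is $\infty$ if $D$ has a complete kernel sequence. Otherwise it is the greatest length of a kernel sequence.

**Proposition III.1.** *The game with $m$ shared resources has an equilibrium if and only if $m\le m^*(D)$, and every equilibrium is strict. The equilibria of the symmetric game correspond bijectively to the complete kernel sequences.*

Labelling the agents of $K_j$ with $j-1$ turns a complete sequence into a *Grundy function*: each label is the least nonnegative integer missing among the out-neighbors. This relation between kernels and Grundy functions is classical [5].

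We can now state the main result.

**Theorem III.2.** *Fix $\varepsilon>0$, and consider the symmetric game with*

$$
(24+\varepsilon)\frac{\ln\ln n}{\ln n}\le p\le 1-\frac1n .
$$

1. *W.h.p. there is no equilibrium.*
2. *If also $q=n^{-o(1)}$, the probability of an equilibrium is at most $e^{-\Omega(np^2)}$.*
3. *If $p\in(0,1)$ is fixed, the expected number of equilibria is at least $e^{pn/5}$ for large $n$.*

At $p=1/2$ all networks are equally likely. Hence the PoA of the symmetric game is undefined on all but an exponentially small fraction of networks, and almost no digraph has a Grundy function.

One-way links are essential to this result. If hearing is mutual, every maximal independent subset of $S$ is a kernel of $S$, so an equilibrium always exists. Some lower bound on $p$ is also needed. For $p=o(1/n)$ the network is w.h.p. acyclic, and the agents reach an equilibrium by best responding in a topological order.

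## IV. Counting Equilibria in Layers

The third statement of Theorem III.2 shows that a union bound over equilibria cannot prove the first. The difficulty is that the sets of a kernel sequence can usually be reordered in many ways. We therefore count only sequences in a normal form, adapted from the Cartier–Foata form for partially commuting words [10].

**Definition 2 (Layered Sequence).** Divide a kernel sequence into consecutive nonempty blocks, called *layers*, and let $R_i$ be the set of agents remaining before layer $i$. The sequence is *layered* if every set in layer $i$ is a kernel of $R_i$ and, for $i\ge2$, is not a kernel of $R_{i-1}$.

The *type* $\tau$ of a layered sequence consists of the sizes $k_j=|K_j|$ and the number $b_i$ of sets in each layer. Let $u_i$ be the number of agents in layer $i$, and let $x_j=n-k_1-\dots-k_{j-1}$. Define

$$
\beta(x,k)=\binom xk q^{k^2}(1-q^k)^{x-k},\qquad \varphi(x,k)=\frac{\beta(x,k)}{\min\{1,xq^k\}} .
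$$

Thus $\beta(x,k)$ is the probability that a $\mathrm{Bin}(x,q^k)$ variable equals $k$. A given set of $x$ agents has $q^{-k}\beta(x,k)$ kernels of size $k$ in expectation.

**Lemma IV.1.** *The following hold for all $n$ and all $p\in(0,1)$.*

1. *Every kernel sequence can be reordered into a layered sequence.*
2. *Let $\mathcal T$ be a set of types that is closed under permuting sizes within a layer. The probability that some layered sequence has its type in $\mathcal T$ is at most $\sum_{\tau\in\mathcal T}w(\tau)$, where*
$$
w(\tau)=\frac{q^{-u_1}}{b_1!}\prod_{i\ge2}\frac{u_{i-1}^{b_i}}{b_i!}\prod_{j}\beta(x_j,k_j). \tag{1}
$$
3. *Let $\mathcal K$ be a set of size lists that is closed under all permutations, and let $s>0$. The probability that some kernel sequence has its size list in $\mathcal K$ is at most*
$$
e^{2n/s}\sum_{(k_1,\dots,k_t)\in\mathcal K}\ \prod_{j=1}^t 2s\,\varphi(x_j,k_j). \tag{2}
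$$

For fixed $p$, a direct count pays a factor $q^{-k}=n^{1+o(1)}$ for each kernel. The bound (2) replaces it by $2s$, and $s$ can be taken logarithmic.

What remains is a rounding effect. The probability $\beta(x,k)$ is polynomially small unless $xq^k$ is close to $k$, and for most $x$ no integer $k$ has this property. A complete sequence must pass through long stretches of such $x$, where kernels are used up faster than new ones appear.

## V. Thresholds for the Existence of Equilibria

A planner may try to recover equilibria by making links more reliable, or by sharing fewer resources. We begin with reliability.

**Theorem V.1.** *Consider the symmetric game with $nq\to c\in[0,\infty)$. If $c<1$, then*

$$
\Pr(\text{an equilibrium exists})\to(1-c)e^{c+c^2/2},
$$

$$
\Pr(\text{an informed equilibrium exists})\to(1-c)e^{c}.
$$

*If $c\ge1$, both probabilities tend to 0.*

The upper endpoint of Theorem III.2 is therefore sharp: equilibria vanish once an agent expects to miss a single teammate. The second limit is the known limiting probability that a sparse random digraph is acyclic [11]. The difference of the two limits is the limiting probability that the network is low-information but still has an equilibrium.

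Next we fix $p$ and vary $m$. The expected number of kernels of $N$ is

$$
\mu=\sum_{k=1}^n\binom nk q^{k(k-1)}(1-q^k)^{n-k}.
$$

Let $z_n$ be the fractional part of $\ln(n/k_*)/L$, and put

$$
\theta_n=1-\frac1L\min\bigl\{I(z_nL),\,I((z_n-1)L)\bigr\}.
$$

**Theorem V.2.** *Fix $p\in(0,1)$.*

1. *W.h.p. $m^*(D)=n^{\theta_n+o(1)}$, and $p/L\le\theta_n\le1$.*
2. *Along any sequence of $n$ on which $\mu=o(n/\ln^2n)$, w.h.p. $m^*(D)=(1+o(1))\mu$.*
3. *The condition $\mu=o(n/\ln^2 n)$ holds along a set of integers of natural density 1.*

For almost all $n$, equilibria thus have a sharp threshold at $m=\mu$. To first order, the team can settle one shared resource for each kernel of the original network, and no more.

## VI. Examples

First, suppose that each agent in the symmetric game misses half a teammate on average, so that $c=1/2$. An equilibrium exists with limiting probability about $0.934$, and an informed one with limiting probability about $0.824$. Doubling the failure rate sends both limits to zero.

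Second, let $p=1/2$ and $m=\lfloor n^{0.95}\rfloor$. Every point of $[0,1]$ is a limit point of $z_n$, so $\theta_n$ oscillates between $0.9139\ldots$ and $1$. These are the exponents in Tomescu's kernel count [8]. By Theorem V.2, the probability of an equilibrium has limit inferior 0 and limit superior 1. As the team grows, equilibria appear and disappear infinitely often.

Finally, keep $m=\lfloor n^{0.95}\rfloor$ and let only five percent of the links survive. Now $\theta_n\ge p/L>0.97$, so an equilibrium exists w.h.p. Heavier jamming can therefore restore equilibria.

## VII. Conclusion

We showed that independent failures of directed links, at any fixed rate in $(0,1)$, w.h.p. leave the symmetric game without a pure equilibrium. We also located the failure rate at which equilibria first vanish, and the number of shared resources that a fixed failure rate can support. These results are asymptotic and do not estimate the team size at which the effect becomes visible.

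The sparse range from $p$ of order $1/n$ up to $p$ of order $\ln\ln n/\ln n$ remains open. In particular, we do not claim that the lower endpoint of Theorem III.2 is sharp.

## Appendix: Proofs

### Proof of Proposition III.1

Each agent has a unique best response: its most valuable resource not selected by anyone it hears. Hence every equilibrium is strict.

Let $K_j$ be the users of shared resource $j$, and let $S_j=N\setminus(K_1\cup\dots\cup K_{j-1})$. A profile is an equilibrium exactly when, for each $j\le m$, no user of $j$ hears another, and every agent on a less valuable resource hears a user of $j$. This says that $K_j$ is a kernel of $S_j$ whenever $S_j\neq\emptyset$.

Equilibria therefore correspond to kernel sequences that have length $m$, or are shorter and complete. A sequence of length $n$ is necessarily complete, which gives the claim for $m\ge n$. ∎

### Proof of Lemma IV.1

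A kernel $K$ of $S$ is also a kernel of every $S'$ with $K\subseteq S'\subseteq S$. Given a kernel sequence, move to the front all of its sets that are kernels of $N$. These include $K_1$, and they form the first layer. The other sets, in their original order, form a kernel sequence for the remaining agents. Repeating this step proves the first statement.

For the second statement, fix a type $\tau$. There are $\prod_j\binom{x_j}{k_j}$ choices of disjoint sets with these sizes. If they form a layered sequence, then each $K_j$ satisfies the following conditions:

- It is independent. This has probability $q^{k_j(k_j-1)}$.
- Each of the $x_j-k_j$ agents remaining after it hears one of its members. This has probability $(1-q^{k_j})^{x_j-k_j}$.
- If it lies in layer $i\ge2$, some agent of layer $i-1$ hears none of its members. This has probability at most $u_{i-1}q^{k_j}$.

Over all $j$, these conditions involve pairwise disjoint sets of arcs. So the expected number of layered sequences of type $\tau$ is at most $w(\tau)\prod_i b_i!$.

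Give each layered sequence the weight $1/\prod_i b_i!$. If one sequence has its type in $\mathcal T$, then so do all $\prod_i b_i!$ of its reorderings within layers, and their total weight is 1. Markov's inequality gives the second statement.

For the third statement, put $u_0=n$. Use $q^{-k}\beta\le n\varphi$ in the first layer and $\beta\le\varphi$ in the others. Since $u^b/b!\le s^be^{u/s}$ and $\sum_{i\ge0}u_i\le2n$,

$$
w(\tau)\le\prod_{i\ge1}\frac{u_{i-1}^{b_i}}{b_i!}\prod_j\varphi(x_j,k_j)\le e^{2n/s}s^t\prod_j\varphi(x_j,k_j).
$$

A list of length $t$ can be divided into layers in at most $2^t$ ways. Together with the first two statements, this gives (2). ∎

### Binomial Estimates

For $z\ge0$, let $J(z)=I(-z)$. The function $J$ is increasing and convex with $J(0)=0$, so $J(z+z')\ge J(z)+J(z')$. Also $I(y)\ge J(|y|)$ and $J(z)\ge z^2/2-z^3/6$.

Put $\xi_k=\ln k+kL$. Consecutive points $\xi_k$ are more than $L$ apart, and $L\ge p$.

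**Lemma A.1.** *Let $1\le k\le x\le n$, $\lambda=xq^k$, and $y=\ln(\lambda/k)=\ln x-\xi_k$. The following hold for large $n$.*

1. *We have $\beta(x,k)\le e^{-kI(y)}$. If $k\le x/2$, then $\beta(x,k)\le k^{-1/2}e^{-kI(y)}$. If $\lambda<1$, then $\varphi(x,k)\le1/k!$. In all cases $\varphi\le1$.*
2. *Fix $\gamma\in(0,1)$. If $p\ge1/\ln n$, $x\ge n/2$ and $k\le(1-\gamma)k_*$, then $\varphi(x,k)\le\exp(-n^{\gamma/2})$.*
3. *Fix $p\in(0,1)$. There is a set $\mathcal W$ of $O(1)$ consecutive integers, each with $k\sim k_*$ and $q^k=\Theta(\ln n/n)$, such that $\varphi(x,k)\le n^{-10}$ whenever $k\notin\mathcal W$ and $x\ge n/2$. Both $\mu$ and $\max_{k\in\mathcal W}q^{-k}\beta(n,k)$ equal $n^{\theta_n+o(1)}$, and $p/L\le\theta_n\le1$.*

*Proof.* For the first statement, write

$$
\beta(x,k)=\left[\binom xk\Bigl(\frac kx\Bigr)^k\Bigl(1-\frac kx\Bigr)^{x-k}\right]\Bigl(\frac\lambda k\Bigr)^k\Bigl(1+\frac{k-\lambda}{x-k}\Bigr)^{x-k},
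$$

reading powers with exponent zero as 1. The last two factors have product at most $(\lambda/k)^ke^{k-\lambda}=e^{-kI(y)}$. The bracket is a probability, and for $k<x$ Stirling's formula bounds it by $\sqrt{x/(2\pi k(x-k))}$. Finally, $\beta\le\lambda^k/k!$ gives the bound for $\lambda<1$.

In the second statement, $\lambda\ge n^\gamma/2$ and $k\le\ln^2n$. Hence $\varphi=\beta$ and $kI(y)\ge\lambda-k-k\ln n\ge n^{\gamma/2}$.

For the third statement, let $\mathcal W=\{k:|\ln n-\xi_k|\le B\}$ for a large constant $B$. Its members have the stated properties. Now let $k\notin\mathcal W$ and $x\ge n/2$. If $k\le k_*/2$, apply the second statement. Otherwise $|y|\ge B-1$, so

$$
\varphi(x,k)\le\max\{e^{-k_*J(B-1)/2},\,1/k!\}\le n^{-10}.
$$

Since $q^{-k}\beta\le n\varphi$, sizes outside $\mathcal W$ contribute $o(1)$ to $\mu$.

For $k\in\mathcal W$ and $x=n$, we have $\beta\sim\lambda^ke^{-\lambda}/k!$, so $q^{-k}\beta=n^{1-I(y)/L+o(1)}$. Moreover $y=\ln(n/k_*)-kL+o(1)$. The values of $\ln(n/k_*)-kL$ nearest to zero on either side are $z_nL$ and $(z_n-1)L$, which gives the exponent $\theta_n$. The bounds on $\theta_n$ follow from $I\ge0$ and $I((z_n-1)L)\le J(L)=L-p$. ∎

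### Proof of Theorem III.2

For the first two statements, it suffices to show that every subsequence has a further subsequence on which they hold. We may therefore assume that $p$ converges and that one of the following three cases applies.

**Case 1: $k_*\to\infty$.** This is the case $q=n^{-o(1)}$. Note that $k_*\le\ln^2n$. Fix $\eta\in(0,1/2)$ with

$$
\frac{1-\eta}{24}>\frac{1+\eta}{24+\varepsilon},
$$

and define

$$
\delta(x)=\min\Bigl\{\eta,\ \min_k|\ln x-\xi_k|\Bigr\},\qquad
h(x)=(1-\eta)\frac{\delta(x)^2}{2}-(1+\eta)\frac{\ln k_*}{2k_*}.
$$

We first show that, for large $n$ and every integer $x\in[n/2,n]$,

$$
\sum_{k\le n^{2/3}}2k_*\,\varphi(x,k)\,e^{kh(x)}\le\frac12. \tag{3}
$$

The terms with $k\le(1-\eta/2)k_*$ total $o(1)$ by Lemma A.1(2). For every larger $k$,

$$
2k_*k^{-1/2}\exp\Bigl(-k(1+\eta)\frac{\ln k_*}{2k_*}\Bigr)\le3k_*^{[1-(1-\eta/2)(1+\eta)]/2}=o(1).
$$

It therefore suffices to show that the sum of $k^{1/2}\varphi(x,k)e^{k(1-\eta)\delta^2/2}$ over these larger $k$ is $O(1)$, where $\delta=\delta(x)$.

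The terms with $\lambda<1$ total at most $\sum_k k^{1/2}e^k/k!=O(1)$. Since $(1-\eta)\delta^2/2\le J(\delta)$, Lemma A.1(1) bounds each other term by $e^{-k(I(y)-J(\delta))}$. On either side of $\ln x$, the $(i+1)$-th nearest point $\xi_k$ has $|y|\ge\delta+iL$, and so $I(y)-J(\delta)\ge iJ(L)$. These terms thus total at most

$$
2\sum_{i\ge0}e^{-ik_*J(L)/2}.
$$

By convexity, $k_*J(L)\ge(\ln n)J(p)/p\ge(p\ln n)/3\to\infty$. The sum is therefore $O(1)$, which proves (3).

The probability that $D$ has an independent set of size $k_0=\lceil n^{2/3}\rceil$ is at most $2^nq^{k_0(k_0-1)}\le e^{-n}$. Outside this event, every complete kernel sequence has a prefix whose size list lies in

$$
\mathcal K=\Bigl\{(k_1,\dots,k_t):\ \text{all }k_j\le n^{2/3},\quad \frac n2-n^{2/3}\le\sum_jk_j\le\frac n2\Bigr\}.
$$

On $[n/2,n]$, the function $h$ is bounded and has Lipschitz constant $O(1/n)$. Hence every list in $\mathcal K$ satisfies

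$$
\sum_jk_jh(x_j)=H+O(n^{2/3}),\qquad\text{where } H=\int_{n/2}^nh(x)\,dx .
$$

Apply (2) with $s=k_*$. Multiply the $j$-th factor by $e^{k_jh(x_j)}$, and compensate with $e^{-H+O(n^{2/3})}$. Summing over $k_t,\dots,k_1$ in turn, (3) bounds the total for lists of length $t$ by $2^{-t}$. Therefore

$$
\Pr(\text{an equilibrium exists})\le e^{-n}+\exp\Bigl(-H+\frac{2n}{k_*}+O(n^{2/3})\Bigr). \tag{4}
$$

If $p$ has a positive limit, the gaps between the points $\xi_k$ are bounded below by a positive constant. Then $\int_{n/2}^n\delta^2\,dx=\Omega(n)$. As $k_*\to\infty$, we get $H=\Omega(n)$, and (4) is $e^{-\Omega(n)}$.

Suppose instead that $p\to0$. The gaps $[\xi_k,\xi_{k+1}]$ that meet $[\ln(n/2),\ln n]$ have length at least $p$, and their lengths tend to zero. On a gap of length $g$, the mean squared distance to the nearer endpoint is $g^2/12$. Since $x$ varies by a factor $1+o(1)$ across a gap,

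$$
\int_{n/2}^n\delta^2\,dx\ge(1-o(1))\frac n2\cdot\frac{p^2}{12}.
$$

Using $k_*\sim(\ln n)/p$, $\ln k_*\le2\ln\ln n$ and the lower bound on $p$, we obtain

$$
H\ge\frac{np^2}{2}\Bigl(\frac{1-\eta}{24}-\frac{1+\eta}{24+\varepsilon}-o(1)\Bigr)=\Omega(np^2).
$$

Both $n/k_*$ and $n^{2/3}$ are $o(np^2)$, so (4) is $e^{-\Omega(np^2)}$. This completes Case 1 and proves the second statement.

**Case 2: $k_*$ is bounded and $nq\to\infty$.** Along a further subsequence, there is a fixed integer $\ell\ge2$ with $nq^{\ell-1}\to\infty$ and $nq^\ell=O(1)$. Let $Z$ count the agents that lie in no independent set of size $\ell$.

The event that a given set is not independent is increasing in the arcs. Increasing events are positively correlated by Harris's inequality [12], so

$$
\mathbb EZ\ge n\bigl(1-q^{\ell(\ell-1)}\bigr)^{n^{\ell-1}}\ge4\alpha n
$$

for some constant $\alpha>0$.

For a possible arc $e$, let $M_e$ count the $\ell$-sets that contain both ends of $e$ and span no other arc of $D$. Switching $e$ changes $Z$ by at most $\ell M_e$. The Efron–Stein inequality [12] gives $\operatorname{Var}Z\le pq\sum_e\ell^2\,\mathbb EM_e^2$. Grouping pairs of $\ell$-sets by their intersection size $j$, and using $q=O(n^{-1/\ell})$, we find

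$$
\operatorname{Var}Z=O\Bigl(\sum_{j=2}^\ell n^{2\ell-j}q^{2\ell(\ell-1)-j(j-1)}\Bigr)=O\Bigl(\sum_{j=2}^\ell n^{2-j+j(j-1)/\ell}\Bigr)=O(n).
$$

Thus $Z\ge3\alpha n$ w.h.p. On this event, the size list of any complete sequence has sum $n$, and its entries smaller than $\ell$ have sum at least $3\alpha n$. Let $\mathcal K$ be the set of all such lists. There are at most $2^n$ of them.

In each such list, the entries with $x_j<\alpha n$ have sum less than $\alpha n$. So at least $2\alpha n/\ell$ indices have both $k_j<\ell$ and $x_j\ge\alpha n$. At these indices $\lambda\ge\alpha nq^{\ell-1}\to\infty$, and Lemma A.1(1) gives a uniform bound $\varphi\le\zeta=o(1)$. At the other indices $\varphi\le1$. With $s=1$, the bound (2) is at most $e^{2n}4^n\zeta^{2\alpha n/\ell}$, which tends to 0.

**Case 3: $nq\to c\in[1,\infty)$.** This case is part of Theorem V.1, whose proof does not use the present theorem. The first statement follows.

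For the third statement, fix $p$ and apply Lemma A.1(3) with $x$ in place of $n$. For every $x$ above some constant $x_0$, it gives a size $k=k(x)\le2(\ln x)/L$ with

$$
q^{-k}\beta(x,k)\ge x^{p/(2L)}\ge e^{pk/4}.
$$

Set $k(x)=1$ for $x\le x_0$, and take $k_j=k(x_j)$ until no agents remain. The expected number of complete kernel sequences with these sizes is exactly $\prod_jq^{-k_j}\beta(x_j,k_j)$. The factors with $x_j\le x_0$ have a product bounded below by a positive constant. Hence the expectation is $\Omega(e^{pn/4})$. ∎

### Proof of Theorem V.1

Let $F$ be the digraph of failed links, with an arc $i\to j$ when $i$ does not hear $j$. By the first moment, $F$ w.h.p. contains no copy of any fixed digraph with more arcs than vertices. This applies to the union of two distinct intersecting cycles of bounded length.

Consequently, only disjoint cycles contribute to the limiting factorial moments of the cycle counts. For fixed $\ell$, the numbers of directed cycles of lengths $j=2,\dots,\ell$ therefore converge to independent Poisson variables with means $c^j/j$.

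We first prove the upper bounds. Take a complete kernel sequence and a directed cycle $C$ of $F$. Let $K$ be the first set of the sequence that meets $C$, and let $i\in K\cap C$. The predecessor of $i$ on $C$ lies in no earlier set and does not hear $i$, so $K\neq\{i\}$. Since $K$ is independent in $D$, the agent $i$ lies on a 2-cycle of $F$.

It follows that an informed equilibrium requires $F$ to be acyclic. Outside an event of probability $o(1)$, any equilibrium requires $F$ to have no cycle of length $3,\dots,\ell$. Letting $\ell\to\infty$ after $n\to\infty$, the limits superior of the two probabilities in the theorem are at most

$$
\exp\Bigl(-\sum_{j\ge3}\frac{c^j}j\Bigr)\quad\text{and}\quad\exp\Bigl(-\sum_{j\ge2}\frac{c^j}j\Bigr), \tag{5}
$$

respectively. Both vanish for $c\ge1$, and they equal the stated limits for $c<1$.

Now let $c<1$. The expected number of cycles longer than $\ell$ is at most $\sum_{j>\ell}(nq)^j$, which is small for large $\ell$, uniformly in large $n$. So the quantities in (5) are the limiting probabilities that $F$ has no cycle of length at least 3, and that $F$ is acyclic.

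Suppose that $F$ has no cycle of length at least 3. We may also suppose that its 2-cycles are disjoint, as this holds w.h.p. For every nonempty $S$, each strong component of $F[S]$ is then a single vertex or a 2-cycle. Choose a component with no entering arc. It is independent in $D$, and every other agent of $S$ hears its members, so it is a kernel of $S$.

Removing such kernels one after another gives an equilibrium. If $F$ is acyclic, all these kernels are singletons and the equilibrium is informed. ∎

### Proof of Theorem V.2

Let $\bar k=\lceil2k_*\rceil$. Since $n^{\bar k}q^{\bar k(\bar k-1)}\to0$, w.h.p. every independent set has size less than $\bar k$. By Lemma A.1(3), $\mu\to\infty$, and w.h.p. every kernel of $N$ has its size in $\mathcal W$.

Let $X$ count the kernels of $N$ with size in $\mathcal W$, so that $\mathbb EX=\mu-o(1)$. Let $Y$ count the ordered pairs of distinct intersecting kernels among them.

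**Lower bound.** We use a second moment calculation, in the spirit of [7], [8]. Put $\pi_k=q^{k(k-1)}(1-q^k)^{n-k}$. Take sets $K,K'$ of sizes $k,k'\in\mathcal W$ with $|K\cap K'|=j$. The probability that both are kernels of $N$ is at most

$$
q^{k(k-1)+k'(k'-1)-j(j-1)}\bigl(1-q^k-q^{k'}+q^{k+k'-j}\bigr)^{n-k-k'}. \tag{6}
$$

If $j\le k_*/2$, then $q^{k+k'-j}\le n^{-3/2+o(1)}$, so (6) is at most $(1+o(1))q^{-j(j-1)}\pi_k\pi_{k'}$. The fraction of pairs with intersection size $j$ is at most $(\bar k^2/n)^j$. Disjoint pairs thus contribute at most $(1+o(1))\mu^2$ to $\mathbb EX^2$. Pairs with $1\le j\le k_*/2$ contribute at most

$$
(1+o(1))\mu^2\sum_{1\le j\le k_*/2}\Bigl(\frac{\bar k^2q^{1-j}}{n}\Bigr)^j=O\Bigl(\frac{\mu^2\ln^2n}{n}\Bigr).
$$

Here we used $q^{-j}\le\sqrt n$ for the terms with $j\ge3$.

Now suppose that $j>k_*/2$ and $K\ne K'$. One kernel cannot properly contain another, so we may assume $i=k'-j\ge1$. Then (6) is at most $(1+o(1))\pi_kq^{i(k'+j-1)}$. Given $K$, there are at most $\bar k^{\,i+O(1)}n^i$ choices of $K'$. Since $nq^{k'+j-1}\le n^{-1/2+o(1)}$, these pairs contribute at most $\mu n^{-1/2+o(1)}$. Altogether,

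$$
\mathbb EY=O\Bigl(\frac{\mu^2\ln^2n}{n}\Bigr)+o(\mu),\qquad \mathbb EX^2\le(1+o(1))\mu^2 .
$$

By Chebyshev's inequality, $X=(1+o(1))\mu$ w.h.p.

The intersection graph of these kernels has $X$ vertices and average degree $Y/X$. By Turán's theorem, at least $X^2/(X+Y)$ of the kernels are pairwise disjoint. Disjoint kernels of $N$ form a kernel sequence in any order. Markov's inequality for $Y$, together with $\mu\le n^{1+o(1)}$, gives $m^*(D)\ge\mu n^{-o(1)}$ w.h.p. If $\mu=o(n/\ln^2n)$, it gives $m^*(D)\ge(1-o(1))\mu$ w.h.p.

**Upper bound.** Assume first that $\mu=o(n/\ln^2n)$. Fix $\gamma>0$, and let $t=\lceil(1+2\gamma)\mu\rceil$. Let $\mathcal T$ consist of the types with $t$ sets, all of size at most $\bar k$, and with $b_1\le(1+\gamma)\mu$. A first layer consists of distinct kernels of $N$. So w.h.p. every layered sequence of length $t$ has its type in $\mathcal T$.

For these types, each $x=x_j$ satisfies $n-x\le t\bar k=o(n/\ln n)$. For $k\in\mathcal W$, this gives

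$$
\beta(x,k)\le(1-q^k)^{-(n-x)}\beta(n,k)\le2\beta(n,k).
$$

Lemma A.1(3) handles the other sizes. Uniformly in such $x$, we obtain

$$
\sum_kq^{-k}\beta(x,k)\le3\mu,\qquad \bar k\sum_k\beta(x,k)\le\sigma,
$$

where $\sigma=O(\mu\ln^2n/n)=o(1)$.

In (1), bound $u_{i-1}$ by $\bar kb_{i-1}$ and sum over $k_t,\dots,k_1$ in turn. This gives

$$
\sum_{\tau\in\mathcal T}w(\tau)\le\sum_{\substack{b_1+b_2+\dots=t\\ b_1\le(1+\gamma)\mu}}\frac{(3\mu)^{b_1}}{b_1!}\,\sigma^{t-b_1}\prod_{i\ge2}\frac{b_{i-1}^{b_i}}{b_i!}\le2^te^{3\mu}\sigma^{\gamma\mu}e^t\to0 .
$$

By Lemma IV.1, w.h.p. there is no kernel sequence of length $t$. A complete sequence would have length at least $n/\bar k>t$, so there is none of those either. Hence $m^*(D)<t$ w.h.p. Since $\gamma$ was arbitrary, the second statement follows.

For the first statement, use the second when $\mu\le n/\ln^3n$. Otherwise, Theorem III.2 gives $m^*(D)<n<\mu\ln^3n$ w.h.p. With the lower bound, both cases give $m^*(D)=\mu n^{o(1)}=n^{\theta_n+o(1)}$.

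For the third statement, suppose that $|\ln n-\xi_k|\ge(\ln n)^{-1/4}$ for every $k$. Lemma A.1 then gives

$$
\mu\le ne^{-\Omega(\sqrt{\ln n})}+o(1)=o(n/\ln^2n).
$$

The remaining integers $n$ lie in intervals of relative length $o(1)$ around the points $e^{\xi_k}$. These points grow at least geometrically, so those integers have natural density zero. ∎
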